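# Preference-based Reconstruction of Smooth Normed Spaces and Their Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preference-based centrality is built from the probabilities that a random reference point is closer to one object than to another. These probabilities record no distances, no coordinates and no individual rankings. We show that they can nevertheless determine both the geometry and the distribution. Suppose the data lie in a separable uniformly smooth Banach space, and their law has full support and atomless linear projections with finite variance. Then a competing model with the same preferences is, up to scale, the same normed space with the same distribution. The competitor may be any fully supported law on a complete separable metric space whose points are joined by geodesic lines along which distance functions are convex. This includes all separable Banach spaces and Hadamard manifolds. The position of every object is also determined in Hilbert spaces, and for tie-free laws under finite-dimensional $C^2$ norms with positively curved unit sphere. In these two cases, within countable unions of compact model classes, the distances among $n$ observations can be estimated consistently, up to scale, from $N$ anonymous binary comparisons whenever $N/n\to\infty$. No density is assumed.

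## 1 Introduction

A centrality score compresses a distribution, and it matters what the compression keeps. The question is sharper for objects in a metric space, since the dissimilarity may itself be unknown and visible only through comparisons. One then has to ask whether the comparisons determine the distribution, the distances, or even the kind of space that contains the data.

Existing answers take part of this structure as given. On a known space, the metric distribution function characterizes the law under geometric conditions (Wang et al., 2024a), while halfspace depth does not (Nagy, 2021). In the ideal point model of Coombs (1950), aggregate vote shares identify the distribution of voters when the candidates have known positions (Merlo and de Paula, 2017). Unknown positions can be recovered in Euclidean or spherical space when each comparison is attributed to its reference point (Shepard, 1966; Kleindessner and von Luxburg, 2014; Arias-Castro, 2017; Arias-Castro et al., 2023; Coda and Arias-Castro, 2026). An unknown geodesic metric can be recovered from the ordering of all its distances (Le Gouic, 2015). In the other direction, Wang et al. (2024b) show that for generic items in $\mathbb R^d$, a Mahalanobis metric cannot be learned from users with unrestricted ideal points who each make at most $d$ comparisons.

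We consider the information on which Lyu and Zhou (2026a) base their CORE method. For a distribution $F$ on a metric space $(\mathcal X,\delta)$, it is the preference kernel
$$
p_F(x,y)=\mathbb P_{Z\sim F}\{\delta(Z,x)>\delta(Z,y)\}.
$$
They rank objects by a Bradley–Terry–Luce projection of $p_F$, which follows the ordering of the win rate $r_F(y)=\mathbb E_{X\sim F}[p_F(X,y)]$. The function $1-r_F$ appears earlier in Liu et al. (2022), and Lyu and Zhou (2026b) develop inference for the ranking. Among the directions left open by Lyu and Zhou (2026a) are learning $\delta$ and using richer comparison models. Both raise the question of what the kernel determines when the objects are only labels.

There are two obstacles. First, the reference point has been averaged out, so no ranking or triplet comparison can be read from $p_F$. Second, although $p_F(x,y)$ is the mass of a metric halfspace, we do not know which halfspace it is, or in which space it lies. The Cramér–Wold theorem therefore cannot be applied directly.

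We prove three results, under the assumptions summarized in the abstract and stated in Section 3.

1. If the data lie in a uniformly smooth Banach space, the kernel determines the space and the distribution up to scale (Theorem 1). The competing space need not be linear, smooth or of the same dimension. Its linearity is a conclusion.
2. For Hilbert spaces and positively curved finite-dimensional norms, the kernel also determines the position of each object (Theorem 2).
3. In the latter cases, a minimum-distance estimator over compact model classes recovers the sample distances up to scale. It also recovers every bounded, continuous, similarity-invariant depth (Theorem 3).

We know of no published result that identifies an unknown norm, or excludes curvature, from aggregate pairwise preferences between unlocated objects.

The proofs use distant objects. Moving such an object outward adds almost the same constant to its distance from every typical reference point. This unobserved offset sweeps out the law of a difference of two distance functions, and a Cauchy equation calibrates it. The variances of these differences then force the competing space to be linear. The offset resembles the special regressor of Lewbel (2000), and the passage to distant objects resembles identification at infinity (Chamberlain, 1986). In those settings the shifting variable is observed.

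Section 2 formulates the problem and defines the estimator. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Material.

## 2 Method

### 2.1 From preference kernels to equivalent models

A *model* is a complete separable metric space with a Borel probability measure. We write $(\mathcal X,\delta,F)$ for the true model and $(\mathcal Y,\delta',G)$ for a competitor, whose kernel $p_G$ is computed with $\delta'$. A model has *no ties* if the set of points equidistant from any two distinct points is null. A *similarity* is a bijection that multiplies all distances by one positive constant. Two models are *similar* if a similarity carries one measure to the other.

**Definition 1.** A *preference equivalence* is a map $\phi:E\to\mathcal Y$, with $E$ dense in $\mathcal X$ and $\phi(E)$ dense in $\mathcal Y$, such that
$$
p_G(\phi x,\phi y)=p_F(x,y)\qquad\text{for all }x,y\in E. \tag{1}
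$$

The map need not be continuous, measurable or measure preserving. The set $E$ may be an infinite sample from a fully supported $F$.

**Example 1 (Two sources of non-identifiability).** The uniform distribution on a Euclidean sphere, in any ambient dimension $d\ge2$, has $p_F=1/2$ at all distinct pairs of its support. Its preferences do not reveal even the dimension, so a support condition is needed. Also, $\delta$ and $\sqrt\delta$ give the same kernel, so some condition on the competing metric is needed.

**Definition 2.** A metric space $(\mathcal Y,\delta')$ with more than one point has *convex lines* if any two points lie on an isometric embedding $\gamma:\mathbb R\to\mathcal Y$ such that $t\mapsto\delta'(z,\gamma(t))$ is convex for every $z\in\mathcal Y$.

Every nonzero normed space has convex lines. So does every Hadamard space with extendable geodesics. Examples are hyperbolic spaces, metric trees without leaves, and the positive definite matrices with the affine-invariant metric.

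### 2.2 Empirical preferences

Let $X_1,X_2,\ldots$ be i.i.d. from $F$, and let $\mathbf P=\{p_F(X_i,X_j)\}_{i,j=1}^n$. The points and their distances are not observed. We measure errors in the cut norm of Frieze and Kannan (1999),
$$
\|\mathbf A\|_\square=\frac1{n^2}\max_{U,V\subset\{1,\ldots,n\}}\Big|\sum_{i\in U,\,j\in V}A_{ij}\Big|.
$$
The input is a matrix $\mathbf W$ such that, for a known sequence $\varepsilon_n\to0$,
$$
\|\mathbf W-\mathbf P\|_\square\le\varepsilon_n\quad\text{for all large }n,\text{ almost surely.} \tag{2}
$$
Supplementary S.5 verifies (2) for two constructions.

The first is the leave-two-out matrix of Lyu and Zhou (2026a), with zero diagonal and
$$
W_{ij}=\frac1{n-2}\sum_{\ell\ne i,j}\mathbb I\{\delta(X_\ell,X_i)>\delta(X_\ell,X_j)\},\qquad \varepsilon_n=n^{-1/4}.
$$

The second uses $N$ anonymous comparisons, where $N/n\to\infty$. Comparison $\ell$ has independent uniform indices $I_\ell,J_\ell$ and a fresh unobserved reference point $Z_\ell\sim F$. Put
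$$
W_{ij}=\frac{n^2}{N}\sum_{\ell=1}^N\mathbb I\{I_\ell=i,\ J_\ell=j,\ \delta(Z_\ell,X_i)>\delta(Z_\ell,X_j)\},\qquad \varepsilon_n=2\sqrt{n/N}.
$$

### 2.3 Sample-level reconstruction

A *model class* is a set of pairs $(\delta',G)$ on one Polish space. Each metric is complete, induces the topology and has convex lines. Each measure has full support and no ties. We require the class to be sequentially compact, where metrics converge uniformly on compact sets and measures converge weakly.

Let $\mathcal M_1,\mathcal M_2,\ldots$ be model classes on spaces $\mathcal Y_1,\mathcal Y_2,\ldots$. Let $\beta_m$ be a bounded Lipschitz distance between measures on $\mathcal Y_m$. With $G_n$ the empirical measure of $n$ draws from $G$, define
$$
\tau_{n,m}=n^{-1/4}+\sup_{(\delta',G)\in\mathcal M_m}\mathbb E\,\beta_m(G_n,G).
$$

**Algorithm 1 (Minimum-distance reconstruction).**

*Input:* $\mathbf W$, $\varepsilon_n$ and the classes $\mathcal M_m$.

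*Search:* Find the smallest $m$ for which there are $(\hat\delta,\widehat G)\in\mathcal M_m$ and $\hat y_1,\ldots,\hat y_n\in\mathcal Y_m$, with empirical measure $Q_n$, such that
$$
\big\|\mathbf W-\{p_{\widehat G}(\hat y_i,\hat y_j)\}_{i,j}\big\|_\square\le\varepsilon_n,\qquad \beta_m(Q_n,\widehat G)\le\tau_{n,m}.
$$
*Output:* Any such $\hat\delta,\widehat G,\hat y_1,\ldots,\hat y_n$.

**Remark 1 (Unknown dimension and norm).** Let $|\cdot|$ be the Euclidean norm. For integers $d$ and $M$, take all norms $\nu$ on $\mathbb R^d$ with $|z|/M\le\nu(z)\le M|z|$ and with $\nu(z)^2-|z|^2/M^2$ convex. Pair them with all densities lying between $M^{-1}e^{-M|z|^2}$ and $M(1+|z|)^{-d-3}$.

These conditions are closed, and they give compactness by the Arzelà–Ascoli and Prokhorov theorems. There are no ties, because strict convexity of $\nu^2$ makes each line parallel to $y-x$ meet the bisector of $x$ and $y$ at most once. The resulting countable family of classes contains every simulation model of Lyu and Zhou (2026a). Classes on curved spaces or function spaces can be added to it.

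## 3 Theoretical Properties

We first identify the model as a whole, then the individual objects, and finally pass to samples.

### 3.1 Identification of the space and the distribution

**Assumption 1 (True model).** $\mathcal X$ is a nonzero separable uniformly smooth real Banach space, and $\delta(x,y)=\|x-y\|$. The law $F$ has full support. For each nonzero $\omega\in\mathcal X^*$ and $Z\sim F$, the variable $\omega(Z)$ has no atoms and has finite variance.

In finite dimension, uniform smoothness means that the norm is continuously differentiable away from the origin. The condition also holds in Hilbert spaces and in $L^q$ for $1<q<\infty$. Fully supported Gaussian measures satisfy the conditions on $F$. So does every fully supported density on $\mathbb R^d$ with finite second moment.

**Assumption 2 (Competing model).** $(\mathcal Y,\delta')$ is complete and separable and has convex lines. The law $G$ has full support.

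No smoothness, moment or no-ties condition is placed on the competitor.

**Theorem 1 (Preferences determine the model).** *Suppose Assumptions 1 and 2 hold and a preference equivalence exists. Then there are $\kappa>0$ and a bijection $\Lambda:\mathcal Y\to\mathcal X$ such that*
$$
\|\Lambda y-\Lambda y'\|=\kappa\,\delta'(y,y')\quad\text{for all }y,y'\in\mathcal Y,\qquad \Lambda\#G=F .
$$

Thus the kernel determines the dimension, the norm up to linear isometry, and the distribution. For example, no fully supported law on a non-flat Hadamard manifold reproduces the preferences of a model satisfying Assumption 1.

Gromov (1999) showed that a metric measure space is determined by the law of the distance array of an infinite sample. Under our assumptions the preference array suffices, up to scale.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold. Let $(X_i)$ and $(Y_i)$ be i.i.d. sequences from $F$ and $G$. The arrays $\{p_F(X_i,X_j)\}_{i,j\ge1}$ and $\{p_G(Y_i,Y_j)\}_{i,j\ge1}$ have the same law if and only if the models are similar.*

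### 3.2 Identification of individual positions

Theorem 1 does not say that the given map $\phi$ is a similarity. A nonlinear rearrangement of the objects might still preserve the kernel and alter their other measures of centrality. The next condition excludes this.

**Assumption 3 (Curvature of the unit sphere).** One of the following holds.

(a) $\mathcal X$ is a Hilbert space.

(b) $\mathcal X$ is finite-dimensional and $F$ has no ties. The norm is $C^2$ away from the origin, and its Hessian is positive definite on each tangent space of the unit sphere.

**Theorem 2 (Preferences determine the positions).** *Under Assumptions 1–3, every preference equivalence extends to a similarity of $\mathcal X$ onto $\mathcal Y$ that carries $F$ to $G$.*

Under these assumptions, every similarity-invariant feature of an object is a function of the preference kernel. This includes its halfspace depth, its rank by expected distance to the data and, in finite dimension, its Mahalanobis depth. Any information missing from a preference-based score is therefore lost when the kernel is reduced to that score. None is lost in averaging over the reference point.

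**Remark 2 (Affine equivariance).** Lyu and Zhou (2026a) assume that $p_{T\#F}(Tx,Ty)=p_F(x,y)$ for invertible affine maps $T$. Under Assumptions 1–3, this identity holds for a given $T$ exactly when the metric used with $T\#F$ is a multiple of $\delta(T^{-1}\cdot,T^{-1}\cdot)$. With a fixed norm, it holds only for similarities.

### 3.3 Consistency of the reconstruction

Call a bounded functional $D(y;\delta',G)$ a *continuous invariant depth* if it is unchanged by similarities between models and is jointly sequentially continuous in $(y,\delta',G)$ on each class. Halfspace depth and Mahalanobis depth are examples on the classes of Remark 1.

**Theorem 3 (Consistency).** *Suppose Assumptions 1 and 3 hold, the true model belongs to some $\mathcal M_m$, and (2) holds. Almost surely, Algorithm 1 has an output for all large $n$, and every choice of outputs satisfies*
$$
\inf_{c>0}\ \frac1{n^2}\sum_{i,j=1}^n\min\big\{1,\ |c\,\hat\delta(\hat y_i,\hat y_j)-\delta(X_i,X_j)|\big\}\to0 .
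$$
*Moreover, for every continuous invariant depth $D$,*
$$
\frac1n\sum_{i=1}^n\big|D(\hat y_i;\hat\delta,\widehat G)-D(X_i;\delta,F)\big|\to0 .
$$

The true class need not be known. With anonymous comparisons, each reference point is used once, and the number of comparisons per object may grow arbitrarily slowly. This is compatible with the impossibility result of Wang et al. (2024b), because our reference points share one distribution that does not depend on the pair compared.

## 4 Conclusion and Discussion

For fully supported laws with atomless, finite-variance projections on separable uniformly smooth Banach spaces, the preference kernel determines the model up to scale. This holds against all fully supported competitors with convex lines. Under Assumption 3 the kernel also locates each object. In that setting the dissimilarity can be learned from the preferences it induces, and classical depths can be estimated from comparisons alone.

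The results have several limits. The true space must be linear, although the competitor need not be. Finite variance is used in an essential step of the proof, and we do not know whether it is necessary. For $q\ne2$ and dimension at least two, the $\ell_q$ and $L^q$ norms are covered by Theorem 1 but not by Theorems 2 and 3. The argument uses distant objects, so it does not apply to bounded supports.

Finally, Theorem 3 gives no rate, and we do not claim that Algorithm 1 is computationally efficient. Quantitative stability, and identification when both spaces are curved, are natural next problems.

## Supplementary Material

Fix a nonprincipal ultrafilter on $\mathbb N$. In S.1–S.4, "$\lim$" denotes the limit along it, which exists in $[-\infty,\infty]$ for every real sequence. "For most $k$" means on a set in the ultrafilter. Arrows denote ordinary convergence. Throughout, $Z\sim F$ and $Z'\sim G$.

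If continuous functions $u_k$ have a continuous limit $u$, uniformly on compact sets along the ultrafilter, then inner regularity gives
$$
G\{u>0\}\le\lim G\{u_k>0\}\le G\{u\ge0\}. \tag{S1}
$$
The same holds for $F$. This applies in particular to finite pointwise limits of equi-Lipschitz functions.

### S.1 Calibration by an unobserved offset

**Lemma 1.** *Let Assumption 1 hold, and let $G$ have full support. For each $s$ in an index set, let $b_s=a_s-\omega_s$ with $a_s\in\mathbb R$ and $\omega_s\in\mathcal X^*$. Let $b'_s$ be a continuous function on $\mathcal Y$. Suppose that:*

*(i) $G\{b'_s>b'_t\}\le F\{b_s\ge b_t\}$ for all $s,t$;*

*(ii) for every $s$ and $h>0$, some index $s_h$ has $b'_{s_h}=b'_s+h$;*

*(iii) the $\omega_s$ are not all equal.*

*Then there is $\kappa>0$ such that*
$$
\kappa(b'_s-b'_t)(Z')\overset d=(b_s-b_t)(Z)\qquad\text{for all }s,t. \tag{S2}
$$
*Moreover, if $\sum_ic_i=0$ and one of the finite sums $\sum_ic_ib_{s_i}$ and $\kappa\sum_ic_ib'_{s_i}$ is a constant function, then the other is the same constant.*

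**Proof.** Fix the indices $s_h$, with $s_0=s$. For $h'>h$, condition (i) and full support give $b_{s_{h'}}\ge b_{s_h}$ everywhere. These functions are affine, so $b_{s_h}=b_s+A_s(h)$, where $A_s$ is nondecreasing and $A_s(0)=0$.

Suppose $\omega_s\ne\omega_t$. By Assumption 1, $g(r)=F\{b_s-b_t>r\}$ is continuous and strictly decreasing. Applying (i) to $s_h$ and $t_{h'}$ in both orders gives
$$
G\{b'_s-b'_t>h'-h\}\le g\big(A_t(h')-A_s(h)\big)\le G\{b'_s-b'_t\ge h'-h\}.
$$
The outer terms agree unless $h'-h$ lies in a countable set $C$. Hence there is a function $\chi$ with
$$
A_t(h')-A_s(h)=\chi(h'-h)\qquad\text{whenever }h,h'\ge0,\ h'-h\notin C. \tag{S3}
$$
Given $e\ge0$, choose $r\ge0$ with $r,r+e\notin C$. Evaluating $A_t(h+e+r)$ in two ways by (S3) gives
$$
A_s(h+e)-A_s(h)=\chi(r+e)-\chi(r).
$$
The right side does not depend on $h$. Thus $A_s$ is additive and monotone, so $A_s(h)=\kappa_sh$. The same holds for $t$, and (S3) forces $\kappa_s=\kappa_t$. By (iii), all indices have a common slope $\kappa\ge0$.

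We now have $G\{b'_s-b'_t>r\}=g(\kappa r)$ for all $r\notin C$. Letting $r\to\infty$ shows that $\kappa>0$. This proves (S2) when $\omega_s\ne\omega_t$.

Suppose instead that $\omega_s=\omega_t$. If $a_s+\kappa h>a_t+\kappa h'$, then (i) gives $b'_s+h\ge b'_t+h'$ almost everywhere. Hence $\kappa(b'_s-b'_t)\ge a_s-a_t$ almost everywhere. Exchanging $s$ and $t$ gives equality, which is (S2).

Finally, if $\sum_ic_i=0$, then for all real $u_i$,
$$
\sum_ic_iu_i=\sum_ic_i(u_i-u_1),\qquad\Big(\sum_ic_iu_i\Big)^2=-\frac12\sum_{i,j}c_ic_j(u_i-u_j)^2 .
$$
By (S2), the two sums in the statement therefore have the same mean and the same finite variance. A continuous function with zero variance under a fully supported law is constant. ∎

### S.2 Distant objects

Let Assumption 2 hold, and fix $o\in\mathcal Y$. The true model also satisfies Assumption 2, so this section applies to both models. The triangle inequality gives
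$$
p_G(y,y')\le G\{z:2\delta'(o,z)>\delta'(o,y')-\delta'(o,y)\}. \tag{S4}
$$
For any dense set $D\subset\mathcal Y$, it follows that
$$
\lim\delta'(o,y_k)=\infty\iff\lim p_G(w,y_k)=0\ \text{ for all }w\in D. \tag{S5}
$$
The forward implication is (S4). For the converse, suppose $\lim\delta'(o,y_k)<M$ and choose $w\in D$ with $\delta'(o,w)>M+2$. For most $k$, the whole unit ball about $o$ is closer to $y_k$ than to $w$.

Fix dense sets $D_k\subset\mathcal Y$ and numbers $R_k$ with $\lim R_k=\infty$. We consider sequences $s=(y_k)$ with $y_k\in D_k$. The *shell* consists of those for which $\lim\{\delta'(o,y_k)-R_k\}$ is finite. Each has a 1-Lipschitz *limit function*
$$
b_s(z)=\lim\{\delta'(z,y_k)-R_k\}.
$$
Up to constants, these are the familiar horofunctions; see Walsh (2007) for normed spaces. Call two sequences $(y_k)$ and $(y'_k)$ *linked* if both $\lim p_G(y_k,y'_k)$ and $\lim p_G(y'_k,y_k)$ are positive.

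**Lemma 2.** *(a) The family of limit functions is closed under addition of real constants.*

*(b) $\delta'(y,y')=\max_s\{b_s(y)-b_s(y')\}$ for all $y,y'\in\mathcal Y$.*

*(c) The shell is one connected component of the graph of linked sequences.*

**Proof.** Any sequence can be moved into the sets $D_k$ with error at most $1/k$. This does not change its limit function.

(a) Take a line $\gamma_k$ as in Definition 2, with $\gamma_k(0)=o$ and $\gamma_k(r_k)=y_k$ for $r_k=\delta'(o,y_k)$. The function $f(t)=\delta'(z,\gamma_k(t))$ is convex and 1-Lipschitz. It satisfies $|f(t)-t|\le\delta'(z,o)$ for $t\ge0$. Its slopes on $[r_k/2,\infty)$ therefore lie between $1-4\delta'(z,o)/r_k$ and $1$. So $(\gamma_k(r_k+h))$ has limit function $b_s+h$.

(b) Take a line $\gamma$ that passes through $y$ and then $y'$. The sequence $(\gamma(R_k))$ lies in the shell and attains $\delta'(y,y')$. The Lipschitz property gives the other inequality.

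(c) By (S4), a sequence linked to one in the shell is in the shell. By (S1) and full support, two shell sequences are linked if the difference of their limit functions takes both signs.

Suppose $b_s-b_t$ is not constant, and let $I$ be the open interval between its infimum and supremum. Sequences with limit functions $b_s+h$ and $b_t+h'$ are linked whenever $h'-h\in I$. By (a), sequences with limit functions $b_s+h$ and $b_s+\tilde h$ then have a common neighbor if $|h-\tilde h|$ is less than the length of $I$. So all translates of $b_s$ belong to one component, and that component contains $t$.

If $b_s-b_t$ is constant, connect $s$ and $t$ through a third sequence whose limit function is not a translate of $b_s$. One exists by (b), applied to $(y,y')$ and $(y',y)$ with $y\ne y'$. ∎

### S.3 Proofs of Theorem 1 and Corollary 1

We allow the equivalence to vary with $k$, since this is needed for Theorem 2.

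**Proposition 1.** *Let Assumptions 1 and 2 hold, and let $\phi_k:E\to\mathcal Y$ be preference equivalences. Suppose $x_k^*\in E$ is such that $R_k=\|x^*_k\|$ and $R'_k=\delta'(o,\phi_kx^*_k)$ both have limit $\infty$.*

*Then $s=(x_k)\mapsto(\phi_kx_k)$ maps the shell of $(R_k)$, formed in $E$, onto the shell of $(R'_k)$, formed in the sets $\phi_k(E)$. Let $b_s$ and $b'_s$ be the two limit functions. There are $\kappa$ and $\Lambda$ as in Theorem 1, and a constant $u$, such that*
$$
\kappa b'_s=b_s\circ\Lambda+u\qquad\text{for all }s. \tag{S6}
$$

**Proof.** Each $\phi_k$ is injective, because $p_F(x,y)>0$ for $x\ne y$ while $p_G(y,y)=0$. By (1), the induced bijection of sequences preserves links. Both shells contain the reference sequence, so they correspond by Lemma 2(c).

Write $\nu$ for the norm. Uniform smoothness gives $\|x-z\|=\|x\|-\nabla\nu(x)z+o(1)$ as $\|x\|\to\infty$, for each $z$. Hence
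$$
b_s=a_s-\omega_s,\qquad a_s=\lim(\|x_k\|-R_k),\qquad\omega_s(z)=\lim\nabla\nu(x_k)z .
$$
The set $\Omega$ of all $\omega_s$ lies in the dual unit ball. It also contains the dual unit sphere. Indeed, $\mathcal X$ is reflexive, so each unit functional is $\nabla\nu(e)$ for some unit vector $e$, and it arises from points of $E$ approximating $R_ke$.

Condition (i) of Lemma 1 follows from (1) and (S1). Condition (ii) is Lemma 2(a), and (iii) has just been checked. So (S2) holds. By the last part of Lemma 1, the function $B_\omega=\kappa b'_s-a_s$ depends only on $\omega=\omega_s$, and
$$
\sum_ic_i=0,\quad\sum_ic_i\omega_i=0\quad\Longrightarrow\quad\sum_ic_iB_{\omega_i}=0. \tag{S7}
$$
In particular, the function $u=(B_\omega+B_{-\omega})/2$ is the same for all unit $\omega$.

Now let $\sum_ic_i\omega_i=0$ with $c=\sum_ic_i$ arbitrary. Adjoin a unit functional and its negative, each with coefficient $-c/2$. Then (S7) gives $\sum_ic_i(u-B_{\omega_i})=0$. So for each $y$, the map $\omega\mapsto u(y)-B_\omega(y)$ extends to a linear functional $\Lambda y$ on $\mathcal X^*$. We have not yet shown that it is bounded. Lemma 2(b) becomes
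$$
\kappa\delta'(y,y')=u(y)-u(y')+\sup_{\omega\in\Omega}(\Lambda y'-\Lambda y)(\omega)=u(y)-u(y')+\|\Lambda y-\Lambda y'\|.
$$
Exchanging $y$ and $y'$ shows that $u$ is constant and that $\|\Lambda y-\Lambda y'\|=\kappa\delta'(y,y')$.

Applying (S2) to $\omega$ and $-\omega$ gives
$$
(\Lambda Z')(\omega)\overset d=\omega(Z)\qquad\text{for every unit }\omega. \tag{S8}
$$
Choose $M$ so that the events $\|Z\|\le M$ and $\kappa\delta'(Z',o)\le M$ each have probability above $1/2$. By (S8), for each unit $\omega$ some $y$ satisfies both $|(\Lambda y)(\omega)|\le M$ and $\kappa\delta'(y,o)\le M$. Thus $\|\Lambda o\|\le2M$, and $\Lambda$ maps into $\mathcal X^{**}=\mathcal X$.

By (S8), the measures $\Lambda\#G$ and $F$ have the same characteristic functional, so they are equal. The image of $\Lambda$ is complete and has full $F$-measure. It is therefore all of $\mathcal X$. Equation (S6) holds by construction. ∎

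**Proof of Theorem 1.** Take $\phi_k=\phi$ and any $x_k^*\in E$ with $\|x_k^*\|\to\infty$. By (1) and (S5), $\lim\delta'(o,\phi x_k^*)=\infty$. Apply Proposition 1. ∎

**Proof of Corollary 1.** Similar models give the same law. Conversely, if the laws agree, the gluing lemma couples $(X_i)$ and $(Y_i)$ so that the arrays coincide almost surely. Almost surely both sequences are dense and the $X_i$ are distinct. Then $X_i\mapsto Y_i$ is a preference equivalence, and Theorem 1 applies. ∎

### S.4 Proof of Theorem 2

By Theorem 1, it suffices to treat $\psi=\Lambda\circ\phi$, which is a preference equivalence of the true model with itself.

In a Hilbert space, it is enough to show that $\psi$ extends to a similarity. Such a map is affine, so $\psi\#F$ and $F$ both vanish on hyperplanes. Their kernels agree on $\psi(E)$, and hence everywhere by continuity off the diagonal. The two measures then agree on all halfspaces, so they are equal.

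#### Infinite-dimensional Hilbert spaces

Take as indices the sequences $s=(x_k)$ in $E$ with $\lim\|x_k\|<\infty$. By (S5), these are exactly the sequences with $\lim\|\psi x_k\|<\infty$. Put
$$
b_s(z)=\lim\{\tfrac12\|x_k\|^2-\langle x_k,z\rangle\},
$$
and define $b'_s$ in the same way from $(\psi x_k)$. By weak lower semicontinuity of the norm, each of these functions has the form
$$
a-\langle w,\cdot\rangle\qquad\text{with }a\ge\tfrac12\|w\|^2. \tag{S9}
$$
Condition (i) of Lemma 1 follows from (S1), and constant sequences give (iii). For (ii), choose a unit vector $e_k$ orthogonal to $\psi x_k$ and to the first $k$ vectors of an orthonormal basis. Points of $\psi(E)$ approximating $\psi x_k+\sqrt{2h}\,e_k$ give the function $b'_s+h$. So Lemma 1 applies.

Identify $x,y\in E$ with constant sequences, and let $s$ converge in norm to $(x+y)/2$. Then
$$
b_s-\tfrac12(b_x+b_y)=-\tfrac18\|x-y\|^2 .
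$$
By Lemma 1, $\kappa\{b'_s-\frac12(b'_x+b'_y)\}$ is the same constant. So the vector $w$ attached to $b'_s$ in (S9) is $(\psi x+\psi y)/2$. By (S9), that constant is at least $-\kappa\|\psi x-\psi y\|^2/8$. Thus $\|x-y\|^2\le\kappa\|\psi x-\psi y\|^2$.

Choosing instead $s$ with $\psi x_k\to(\psi x+\psi y)/2$ gives the reverse inequality. Since $\psi$ has dense domain and image, it extends to a similarity.

#### Finite-dimensional spaces

Finite-dimensional Hilbert spaces satisfy Assumption 3(b), so we assume (b). Translate $F$ to have mean zero. Since there are no ties, $p_F$ is continuous off the diagonal.

**Step 1: Extension to a homeomorphism.** If $y$ lies strictly between $w$ and $\tilde y$ on a line, then
$$
p_F(w,y)>p_F(w,\tilde y). \tag{S10}
$$
Indeed, by convexity, any point closer to $\tilde y$ than to $w$ is closer to $y$ than to $w$. The converse fails on a neighborhood of any point strictly between $(w+y)/2$ and $(w+\tilde y)/2$.

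Let $x_k\to x$ with $x_k\in E$. For $w\in E\setminus\{x\}$, we have $p_F(\psi w,\psi x_k)\to p_F(w,x)>0$. So $(\psi x_k)$ is bounded, by (S4). Two distinct cluster points $y,\tilde y$ would satisfy $p_F(\psi w,y)=p_F(\psi w,\tilde y)$ for all but finitely many $w\in E$. This contradicts (S10), by continuity and the density of $\psi(E)$. Hence $\psi$ extends continuously, and so does its inverse. The extension is a homeomorphism that preserves $p_F$.

In dimension one, $\psi$ is monotone. On each side of the diagonal, $p_F(x,y)$ is a strictly monotone function of $x+y$. So $\psi x+\psi y$ depends only on $x+y$, and $\psi$ is affine. This settles that case.

From now on, $\dim\mathcal X\ge2$. Let $\Gamma$ be the group of homeomorphisms that preserve $p_F$. Let $\mathcal I\subset\Gamma$ be the compact group of linear isometries that preserve $F$. We prove that $\Gamma=\mathcal I$.

**Step 2: Bounded orbits.** The metric halfspace depth $H(y)=\inf_{x\ne y}p_F(x,y)$ is $\Gamma$-invariant. It tends to zero at infinity, since $H(y)\le p_F(0,y)$.

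Write $x=y+tv$ with $\|v\|=1$ and $t>0$, and let $\|z-(y-v)\|<1/2$. The convex function $r\mapsto\|y+rv-z\|$ is smaller at $-1$ than at $0$. Hence $z$ is closer to $y$ than to $x$. By full support and compactness, $H$ is bounded away from zero on bounded sets. It follows that
$$
m(r)=\sup\{\|\psi x\|:\psi\in\Gamma,\ \|x\|\le r\}<\infty .
$$
Applying this to inverses shows that $\inf_{\psi\in\Gamma}\|\psi x\|\to\infty$ as $\|x\|\to\infty$.

**Step 3: Approximation by isometries.** Put $Jx=(\|x\|,x/\|x\|)\in\mathbb R\times\mathcal X$, with the norm $|(a,v)|=|a|+\|v\|$. For large $R$, define
$$
\Delta_R(\psi,S)=\sup_{|\|x\|-R|\le1}|J\psi x-JSx|,\qquad\eta(R)=\sup_{\psi\in\Gamma}\min_{S\in\mathcal I}\Delta_R(\psi,S).
$$
We claim that $\eta(R)\to0$.

Take any $R_k\to\infty$, $\psi_k\in\Gamma$ and $x_k^*$ of norm $R_k$. By Step 2, Proposition 1 applies with $o=0$. Its similarity $\Lambda$ preserves $F$, and hence the mean distance between two independent draws. So $\kappa=1$. By the Mazur–Ulam theorem $\Lambda$ is affine, and it fixes the mean. Therefore $S=\Lambda^{-1}\in\mathcal I$.

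Evaluating (S6) at the origin for the reference sequence gives $u=0$. Now compare the constant and linear parts of (S6). We have $\nabla\nu(Sx)=\nabla\nu(x)\circ\Lambda$, and $\nabla\nu$ is continuous and injective on the unit sphere by Assumption 3(b). Whenever $\|x_k\|-R_k$ is bounded, we obtain
$$
\lim\big\{\|\psi_kx_k\|-\|x_k\|-(R'_k-R_k)\big\}=0,\qquad\lim\Big\|\frac{\psi_kx_k}{\|\psi_kx_k\|}-\frac{Sx_k}{\|x_k\|}\Big\|=0. \tag{S11}
$$
The sequences were arbitrary. So for each fixed $C$, the oscillation of $\|\psi x\|-\|x\|$ over $|\|x\|-R|\le C$ tends to zero as $R\to\infty$, uniformly over $\psi\in\Gamma$.

In particular, $r+1\le m(r+1)\le m(r)+2$ for large $r$. Every large $R$ is thus within $2$ of some $m(r)$. Choose $\tilde x$ in the $\Gamma$-orbit of the ball of radius $r$ with $\|\tilde x\|\ge m(r)-1/R$. Then $\|\psi\tilde x\|-\|\tilde x\|\le1/R$ for all $\psi\in\Gamma$.

The oscillation bound now gives $\|\psi x\|-\|x\|\le o(1)$ as $\|x\|\to\infty$, uniformly in $\psi$. Applying this to $\psi^{-1}$ at $\psi x$ gives the reverse inequality. Hence $R'_k-R_k\to0$, and (S11) yields $\lim\Delta_{R_k}(\psi_k,S)=0$. This proves the claim.

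**Step 4: Magnifying the error.** Steps 4 and 5 adapt the doubling argument used to exclude small subgroups of transformation groups (Montgomery and Zippin, 1955).

Suppose that $\eta(R)>0$ for arbitrarily large $R$. We can then find $R_k\to\infty$ with $\eta_k=\eta(R_k)>0$ and
$$
\eta(R)\le2\eta_k\qquad\text{whenever }|R-R_k|\le\sqrt{\eta_k}. \tag{S12}
$$
This is a standard point selection (cf. Hofer and Viterbo, 1992). Start at a large radius where $\eta>0$. While (S12) fails, move to a radius at which it fails. Each move more than doubles $\eta$, and $\eta\le1$ at all large radii. So the total movement is at most $4$, and the process stops.

Choose $\psi_k\in\Gamma$ with
$$
\min_{S\in\mathcal I}\Delta_{R_k}(\psi_k,S)\ge0.9\,\eta_k. \tag{S13}
$$
After composing on the left with an element of $\mathcal I$, we may assume that the minimum is attained at the identity $I$.

For $R$ as in (S12), some $S\in\mathcal I$ has $\Delta_R(\psi_k,S)\le2\eta_k$. Comparison on the sphere of radius $R_k$ gives $\|S-I\|\le3\eta_k$. Therefore
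$$
|J\psi_kx-Jx|\le5\eta_k\qquad\text{whenever }|\|x\|-R_k|\le1+\sqrt{\eta_k}. \tag{S14}
$$
We next show that
$$
\lim\ \frac1{\eta_k}\sup_{|\|x\|-R_k|\le1}|J\psi_k^2x-2J\psi_kx+Jx|=0. \tag{S15}
$$
Let $x_k$ attain the supremum. Put $e=\lim x_k/\|x_k\|$ and $V=\ker\nabla\nu(e)$. Consider all sequences $s=(y_k)$ for which
$$
(a_s,v_s)=\lim\,(Jy_k-Jx_k)/\eta_k
$$
is finite. These limits fill exactly $\mathbb R\times V$, because $V$ is the tangent space of the unit sphere at $e$. By (S14), $\psi s=(\psi_ky_k)$ is again such a sequence, and its limit is within $5$ of $(a_s,v_s)$.

For $\|z\|<\|y\|$, we have
$$
\|y-z\|=\|y\|-\int_0^1\nabla\nu\Big(\frac{y-tz}{\|y\|}\Big)z\,dt .
$$
For $y=y_k$ and $y=x_k$, the arguments of $\nabla\nu$ both have limit $e$. Their difference divided by $\eta_k$ has limit $v_s$. Thus, uniformly for bounded $z$,
$$
\lim\frac{\|y_k-z\|-\|x_k-z\|}{\eta_k}=\ell_s(z):=a_s-\nabla^2\nu(e)(v_s,z).
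$$
By Assumption 3(b) and full support, $(a_s,v_s)\mapsto\ell_s$ is an injective linear map into $L^2(F)$. It gives $\mathbb R\times V$ a Euclidean norm.

Apply Lemma 1 with $b_s=\ell_{\psi s}$ and $b'_s=\ell_s$. Condition (i) follows from (S1), and (ii) holds because $a_s$ is arbitrary. Condition (iii) holds because $V\ne\{0\}$ and $\|v_{\psi s}-v_s\|\le5$. We obtain
$$
\|\ell_{\psi s}-\ell_{\psi t}\|_{L^2(F)}=\kappa\|\ell_s-\ell_t\|_{L^2(F)} .
$$
So $(a_s,v_s)\mapsto(a_{\psi s},v_{\psi s})$ is well defined and multiplies Euclidean distances by a constant. It is therefore affine. Its displacement is bounded, so it is a translation. Its displacements at $(x_k)$ and at $(\psi_kx_k)$ are thus equal, which is (S15).

**Step 5: Halving the error.** Since $\psi_k^2\in\Gamma$, some $S_k\in\mathcal I$ has $\Delta_{R_k}(\psi_k^2,S_k)\le\eta_k$. By (S14), $\|S_k-I\|=O(\eta_k)$. The group $\mathcal I$ is a closed matrix group. For large $k$ it therefore contains
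$$
T_k=\exp(\tfrac12\log S_k)=\tfrac12(I+S_k)+O(\eta_k^2).
$$
Hence $JT_kx=\frac12(Jx+JS_kx)+O(\eta_k^2)$, uniformly in $x\ne0$. Combining this with (S15) gives
$$
\lim\Delta_{R_k}(\psi_k,T_k)/\eta_k\le\tfrac12,
$$
which contradicts (S13).

So $\eta(R)=0$ for all large $R$. Each $\psi\in\Gamma$ agrees with an element of $\mathcal I$ on every distant annulus. The annuli overlap, so this is always the same element $S$. Thus $S^{-1}\psi$ fixes all points outside a ball.

Suppose it sent some $y$ to $\tilde y\ne y$. Take a distant point $w$ on their line, with $y$ between $w$ and $\tilde y$. Then $p_F(w,y)=p_F(w,\tilde y)$, contrary to (S10). Hence $\psi=S$. ∎

### S.5 Proof of Theorem 3

**Verification of (2).** For the leave-two-out matrix, apply Hoeffding's inequality conditionally on $X_i,X_j$. The probability that some entry has error above $n^{-1/4}$ is at most $2n^2\exp\{-2(n-2)/\sqrt n\}$.

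For anonymous comparisons, condition on the sample. Each sum $n^{-2}\sum_{U\times V}W_{ij}$ is an average of $N$ independent indicators, with mean $n^{-2}\sum_{U\times V}P_{ij}$. A union bound over $U,V$ gives failure probability at most $2\cdot4^ne^{-8n}$. Both bounds are summable.

**Feasibility.** The measures in $\mathcal M_m$ are uniformly tight. Partitioning a common compact set of nearly full mass into finitely many small cells shows that $\tau_{n,m}\to0$ for each $m$.

Let the true model lie in $\mathcal M_{m_0}$, and let $F_n$ be the empirical measure of the sample. McDiarmid's inequality and the Borel–Cantelli lemma give $\beta_{m_0}(F_n,F)\le\tau_{n,m_0}$ for all large $n$, almost surely. By (2), the true model and the true points are then feasible. So the selected class has index at most $m_0$. Fix an outcome for which this holds for all large $n$.

**Passage to the limit.** Let $\pi_n$ be the empirical measure of the pairs $(X_i,\hat y_i)$. Every subsequence has a further subsequence along which:

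- the selected class is constant;
- $(\hat\delta,\widehat G)$ converges to some $(\delta',G)$ in that class;
- $\pi_n$ converges weakly to a coupling $\pi$ of $F$ and $G$.

Let $f$ and $g$ be continuous functions with values in $[0,1]$. The cut norm bounds give
$$
\Big|\iint f(x,y)\,g(x',y')\,\{p_F(x,x')-p_{\widehat G}(y,y')\}\,d\pi_n(x,y)\,d\pi_n(x',y')\Big|\le2\varepsilon_n .
$$
Both limiting models have no ties. They also have no atoms, since every point is equidistant from two others on a line through it. Write each kernel as the integral of an indicator over the reference point. Skorokhod's representation and bounded convergence then allow passage to the limit. Since $f$ and $g$ are arbitrary,
$$
p_F(x,x')=p_G(y,y')\qquad\pi\otimes\pi\text{-almost everywhere.}
$$

Draw an i.i.d. sequence $(\xi_i,\zeta_i)$ from $\pi$. Almost surely it is dense in the support of $\pi$, and $\xi_i\mapsto\zeta_i$ is a preference equivalence. By Theorem 2, $\pi$ is supported on the graph of a similarity that carries $F$ to $G$.

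Take $c$ to be the reciprocal of its ratio. By Skorokhod's representation and bounded convergence again, both averages in Theorem 3 tend to zero along the subsequence. The original subsequence was arbitrary, so the theorem follows. ∎
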